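\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\bp}{\operatorname{bp}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lcan}{\mathcal{L}^{\operatorname{C}}}
\newcommand{\Lml}{\mathcal{L}^{\operatorname{ML}}}
\newcommand{\Lgm}{\mathcal{L}^{\operatorname{GM}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
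\newcommand{\cG}{\mathcal{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Seeded Graph Matching Attains Bayes Optimal Vertex Nomination: Local Statistics Determine the Posterior in Sparse Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vertex nomination, the vertices of a graph are ranked so that the members of a community of interest come first. The Bayes optimal ranking sorts posterior marginals, which are averages over exponentially many block assignments. The likelihood maximization scheme solves one seeded graph matching problem instead. The two were known to agree asymptotically in models where both become perfect. We show that graph matching attains Bayes optimal performance at bounded average degree, where no scheme is perfect. For every sparse stochastic block model with positive connection rates, all but countably many seed rates, and any prescribed accuracy, there is a deterministic template with finitely many blocks such that \emph{every} near-optimal seeded matching of the graph to the template reproduces the posterior marginals to that accuracy. There is no condition on the number of blocks, on assortativity or on signal strength, so the conjecturally hard phase is included. The proof rests on a rigidity theorem: belief propagation messages that have the correct local statistics must give the true posterior marginals, however the messages were chosen.
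\end{abstract}

\section{Introduction and Background}

Often only one community of a network matters to the analyst, and a few of its members are already known. The \emph{vertex nomination} task is to rank the other vertices so that the remaining members appear early. For stochastic block models, \citet{Fishkind15} identified the optimal ranking, the canonical scheme $\Lcan$. Evaluating it directly requires a sum over all block assignments. They also proposed the likelihood maximization scheme $\Lml$, which replaces this sum by an optimization: the graph is matched, with its seeds held fixed, to a weighted template built from the model parameters.

\citet{Lyzinski16} called a scheme \emph{consistent} if its expected average precision asymptotically equals that of $\Lcan$. They chose this definition so that it would remain meaningful when $\Lcan$ itself is imperfect. Their theorems, however, concern models in which the precision of $\Lml$ tends to one. This leaves a basic question. When the posterior stays uncertain about a positive fraction of the vertices, can the solution of a graph matching problem still be Bayes optimal?

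There is reason to doubt it. A maximum likelihood assignment discards the uncertainty that $\Lcan$ ranks by, and calculations from statistical physics predict that such optimizers overfit \citep{Zhang14,Javanmard16}. Enlarging the template only gives the optimizer more freedom. Moreover, a matching objective is a sum of local terms, while the posterior need not be a local function of the graph.

We prove that the answer is yes for block models of bounded average degree. There is a template, depending only on the model parameters, for which every near-optimal matching approximately reproduces the posterior marginals (Theorem~\ref{thm:match}). The resulting nomination scheme is consistent (Corollary~\ref{cor:consis}). Put differently, maximum likelihood becomes Bayes optimal when it is run under a suitably misspecified block model with more blocks. The main step is to show that the local statistics of the posterior cannot be counterfeited. With high probability the graph carries no system of messages that has these statistics and is far from the posterior (Theorems~\ref{thm:rigid} and~\ref{thm:cert}). We make no claim that the matching can be found in polynomial time; see Section~\ref{sec:disc}.

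\medskip
\noindent{\bf Notation:} We write $[K]=\{1,\dots,K\}$, and $\Delta$ is the simplex of probability vectors on $[K]$, with vertices $e_1,\dots,e_K$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. The constants $C,c>0$ depend only on the model parameters and may change from line to line.

\subsection{Background}

We use the block model with random block assignments, in the sparse scaling.

\begin{definition}\label{def:model}
Fix $K\ge2$, a vector $\pi\in\Delta$ with positive entries, a symmetric $K\times K$ matrix $\psi$ with positive entries, and $\eps\in(0,1)$. The seeded sparse block model on $V=[n]$ is generated as follows.
\begin{itemize}
\item[i.] The labels $X_1,\dots,X_n$ are independent with law $\pi$.
\item[ii.] Given the labels, each pair $ij$ belongs to the edge set $E$ independently with probability $\psi(X_i,X_j)/n$.
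\item[iii.] Each vertex belongs to the seed set $S$ independently with probability $\eps$.
\end{itemize}
The observation $G$ consists of the graph, the set $S$ and the labels of the seeds.
\end{definition}

Let $U=V\setminus S$ and $U_1=\{i\in U:X_i=1\}$, with sizes $\fu$ and $\fu_1$. A nomination scheme $\cL$ maps $G$ to an ordering of $U$. Its average precision, taken to be $0$ if $\fu_1=0$, is
\[
\AP(\cL)=\frac1{\fu_1}\sum_{i=1}^{\fu_1}\frac1i\sum_{j=1}^i\one\{\cL^{-1}(j)\in U_1\}.
\]
Let $p_i=\p(X_i=\cdot\mid G)\in\Delta$. The canonical scheme $\Lcan$ lists $U$ in decreasing order of $p_i(1)$. Every entry of $p_i$ is at least $c^{1+\deg i}$ for $i\in U$, so $\e\AP(\Lcan)$ stays bounded away from one.

\begin{definition}[\citealp{Lyzinski16}]
A scheme $\cL$ is consistent if $|\e\AP(\Lcan)-\e\AP(\cL)|\to0$.
\end{definition}

\citet{Yoder20} approximate $\Lcan$ by Markov chain sampling. In sparse models, \citet{Decelle11} predicted that the posterior marginals are given by the fixed point of belief propagation (BP) with the best Bethe free energy. The optimality of BP has been proved when the associated distributional recursion has a unique nontrivial fixed point. This covers two symmetric blocks \citep{MNS16,MX16,Yu22} and several symmetric blocks with a strong signal \citep{Gu23}; see \citet{Hopkins26} for robust optimal recovery above the Kesten--Stigum threshold. Uniqueness fails in general. With five or more blocks there are models below that threshold in which recovery is possible \citep{Abbe18}, although bounded neighborhoods carry almost no information when seeds are rare \citep{Gu23}. This regime is conjectured to be computationally hard, and our results include it.

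The closest result to our rigidity theorem is that of \citet{CP18}. They show that in replica symmetric random factor graphs the true marginals give an approximate BP fixed point. We need a converse, which says when an approximate fixed point gives the true marginals. In the dense Gaussian two-block model, related statements about the TAP free energy were proved by \citet{Fan21} for a strong signal, and by \citet{Celentano23} for a local optimizer. \citet{Banks21} use local statistics for a different purpose, namely to detect the presence of blocks by semidefinite programming.

\section{Graph Matching and Belief Propagation}

\begin{definition}
A template consists of a finite set $\cT$ of types, disjoint from $[K]$, a probability vector $\omega$ on $\cT$, a real symmetric matrix $\Theta$ indexed by $[K]\cup\cT$, and a readout $\beta:\cT\to\Delta$.
\end{definition}

Round the numbers $\omega_a\fu$ in a fixed way to integers with sum $\fu$. Call $\phi:V\to[K]\cup\cT$ \emph{feasible} if it gives each seed its label and gives each type $a\in\cT$ to the prescribed number of nonseeds. Set
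\[
M(\phi)=\sum_{ij\in E}\Theta_{\phi(i),\phi(j)},\qquad M^*=\max_{\phi\text{ feasible}}M(\phi).
\]
Let $A$ be the adjacency matrix with the seeds listed first, and let $B_{ij}=\Theta_{\phi_0(i),\phi_0(j)}$ for one feasible $\phi_0$. Expanding the square shows that maximizing $M$ is the seeded graph matching problem
\begin{equation}\label{eq:sgm}
\min_{P}\ \bigl\|A(I_{|S|}\oplus P)-(I_{|S|}\oplus P)B\bigr\|_F
\end{equation}
over $\fu\times\fu$ permutation matrices. It is also maximum likelihood estimation in the block model with these block sizes and log-odds matrix $\Theta$. The first stage of $\Lml$ is the case in which $\cT$ is a copy of $[K]$ and $\Theta$ holds the true log-odds.

\subsection{The $\Lgm$ Vertex Nomination Scheme}

Given a template, the scheme $\Lgm$ takes any solution $\phi$ of \eqref{eq:sgm} and lists the nonseeds in decreasing order of the first coordinate of $\beta(\phi(i))$. Ties are broken arbitrarily. If the vertices of the template are sorted in advance, the optimal permutation is itself the nomination list.

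\subsection{Messages and Their Local Laws}\label{sec:bp}

Let $d_k=(\psi\pi)_k$. For $m_1,\dots,m_N\in\Delta$ define
\[
w_k=\pi_ke^{-d_k}\prod_{a=1}^N(\psi m_a)_k,\qquad W=\sum_kw_k,\qquad \bp(m_1,\dots,m_N)=(w_k/W)_{k\in[K]}.
\]
Let $\cP$ be the compact set of laws on $\Delta$ with mean $\pi$, equipped with a metric for weak convergence. We view $\mu\in\cP$ as a channel from a label $X$ to a message $m$, with joint law $\p(X=k,\,dm)=m(k)\mu(dm)$.

Draw $X\sim\pi$ and then a Poisson process $(m_a)$ of intensity $(\psi m)_X\,\mu(dm)$. The posterior of $X$ is $\bp((m_a))$, and we write $\Gamma\mu$ for its law. Put $\iota=\sum_k\pi_k\delta_{e_k}$, $h(\mu)=\int H(m)\mu(dm)$ and $z=m^\top\psi m'$. For a seed rate $t\in(0,1)$, the density evolution map and the Bethe functional are
\[
\cD_t\mu=t\iota+(1-t)\Gamma\mu,\qquad
F_t(\mu)=\e\log W-t\,h(\Gamma\mu)-\frac12\iint(z\log z-z)\,\mu(dm)\mu(dm').
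\]
Let
\[
f(t)=\max\{F_t(\mu):\mu\in\cP,\ \cD_t\mu=\mu\}.
\]
We call $\eps$ \emph{regular} if $f$ is differentiable at $\eps$. The function $f$ is convex (Proposition~\ref{prop:free}), so all but countably many seed rates are regular.

The local limit of the model is the following labelled tree $\bT$. The root $o$ has label $X_o\sim\pi$. Each vertex is a seed with probability $\eps$, and seeds have no children. A nonseed with label $k$ has independently $\mathrm{Poisson}(\psi(k,l)\pi_l)$ children of each label $l$. The \emph{observed tree} $T$ is obtained by hiding the labels of the nonseeds.

A fixed point $\mu$ of $\cD_\eps$ places a message $m_v$ at every vertex $v$. Let $\bT_r$ denote generations $0,\dots,r$ with their labels, but without the seed status of generation $r$. Pass the labels of generation $r$ independently through the channel $\mu$. Then work upward, setting $m_v=e_{X_v}$ at a seed and $m_v=\bp(\text{messages of the children})$ at a nonseed. Since $\cD_\eps\mu=\mu$, these laws are consistent in $r$. They define the \emph{$\mu$-process}.

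\begin{definition}
A message system assigns a vector $m_{j\to i}\in\Delta$ to each ordered pair of adjacent vertices. Its beliefs are $b_i=\bp(m_{j\to i}:j\sim i)$ for $i\in U$. Let $T_r(i)$ be the tree of nonbacktracking walks of length at most $r$ from $i$, stopped at seeds. It is marked with the seed labels and with the message that each nonroot vertex sends to its parent. A sequence of message systems has local law $\mu$ if, for every $r$, the empirical law of $(T_r(i))_{i\in V}$ converges weakly in probability to the corresponding law in the $\mu$-process.
\end{definition}

The messages may depend in any way on $G$, on the hidden labels and on further randomness.

\section{Consistency of $\Lgm$}

We now state the main results. All proofs are in the Appendix.

\begin{theorem}\label{thm:match}
Let $G$ follow Definition~\ref{def:model} with $\eps$ regular. For every $\delta>0$ there are a template and a number $\eta>0$, depending only on $(\pi,\psi,\eps,\delta)$, such that
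\[
\limsup_{n\to\infty}\ \e\max_{\substack{\phi\text{ feasible}\\ M(\phi)\ge M^*-\eta n}}\ \frac1n\sum_{i\in U}\|\beta(\phi(i))-p_i\|_1\le\delta .
\]
\end{theorem}

\begin{corollary}\label{cor:consis}
With this template, $\limsup_n|\e\AP(\Lcan)-\e\AP(\Lgm)|\le C\sqrt\delta$. If $\delta=\delta_n$ tends to zero slowly enough, then $\Lgm$ is consistent.
\end{corollary}

\begin{remark}
The same template serves for every choice of the block of interest. The scheme is also robust. Suppose that an adversary who sees everything adds or deletes at most $\eta n/(2\max|\Theta_{a,a'}|)$ edges. A solution of \eqref{eq:sgm} for the corrupted graph then satisfies $M(\phi)\ge M^*-\eta n$ on the original graph, so Theorem~\ref{thm:match} applies to it.
\end{remark}

\section{Local Statistics Determine the Posterior}

Theorem~\ref{thm:match} is possible because the posterior can be recognized from local statistics, even when it cannot be computed locally.

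\begin{theorem}\label{thm:rigid}
Let $\eps$ be regular. Then
\begin{itemize}
\item[i.] $F_\eps$ has a unique maximizer $\mu_\eps$ among the fixed points of $\cD_\eps$, and there is a sequence of message systems with local law $\mu_\eps$;
\item[ii.] every sequence of message systems with local law $\mu_\eps$ satisfies
\[
\frac1n\sum_{i\in U}\|b_i-p_i\|_1\to0\quad\text{in probability}.
\]
\end{itemize}
\end{theorem}

We derive both theorems from a finite version of this statement.

\begin{definition}
Let $\cY\supset[K]$ be a finite set. A marking assigns $y_{i\to j}\in\cY$ to each ordered pair of adjacent vertices, with $y_{i\to j}=X_i$ if $i\in S$ and $y_{i\to j}\notin[K]$ if $i\in U$. The port of $i$ toward $j$ is the pair $(y_{j\to i},y_{i\to j})$. The star $s_i(y)$ is the multiset of the ports of $i$. We put $\rho_y=\frac1n\sum_{i\in U}\delta_{s_i(y)}$.
\end{definition}

\begin{theorem}\label{thm:cert}
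Let $\eps$ be regular and $\delta>0$. There are a finite set $\cY$, a finite measure $\rho$ on stars, a map $\beta$ from stars to $\Delta$, and $\eta>0$ with the following properties. Call a marking $y$ valid if $\|\rho_y-\rho\|_1\le\eta$. Then
\begin{itemize}
\item[i.] w.h.p.\ $G$ has a valid marking;
\item[ii.] $\limsup_n\e\max_{y\text{ valid}}\frac1n\sum_{i\in U}\|\beta(s_i(y))-p_i\|_1\le\delta$, where an empty maximum is $0$.
\end{itemize}
\end{theorem}

A valid marking is thus a certificate of Bayes optimality, which is checked by counting stars.

The proof has three parts. First, we encode the messages by finitely many marks in such a way that the expected number of valid markings is at most $e^{\gamma n}$, with $\gamma$ arbitrarily small. Second, we show that one valid marking, built from the hidden labels, is close to the posterior. Third, given its stars, a marked graph is a random pairing of ports. Concentration for pairings is strong enough to survive a union bound of size $e^{\gamma n}$. It forces all valid markings to have nearly the same correlation with the posterior. The third step is in the spirit of the uniform concentration argument of \citet{Subag18} for spin glasses.

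\section{Discussion and Future Work}\label{sec:disc}

For a sparse block model, nothing is lost asymptotically by passing from the canonical scheme to seeded graph matching, provided that the template is chosen well. The template describes the local structure of the posterior, which is much richer than the $K$ blocks of the model.

The result has several limits. The template is large, and the proof gives no useful bound on its size. The parameters are assumed known, the seed rate is positive, and countably many seed rates are excluded. The theorem concerns near-optimal solutions of \eqref{eq:sgm}, not the output of a particular matching heuristic. Indeed, it shows that finding such a solution is at least as hard as Bayes optimal inference, so an efficient general solver should not be expected in the hard phase.

It would be valuable to have a small explicit template, for example one whose types are simply quantized posterior marginals. It also remains open whether a vanishing fraction of seeds suffices, and whether the Frank--Wolfe matching algorithm succeeds on a good template outside the hard phase.

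\appendix
\section{Proof Details}

\subsection{Attracting Fixed Points}

Write $\nu\preceq\mu$ if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for every continuous convex $\varphi$. By Blackwell's theorem, this holds exactly when the channel $\nu$ can be obtained by randomly degrading the output of $\mu$. Hence $\Gamma$ and $\cD_t$ are monotone. Since $\iota$ is the largest element of $\cP$, $\cD_t\mu$ also increases with $t$. The maps $\Gamma$ and $F_t$ are continuous, $F_t$ is affine and $(\log K)$-Lipschitz in $t$, and monotone sequences in $\cP$ converge.

The first lemma is an analogue of a property of potential functionals in coding theory \citep{Kumar14}.

\begin{lemma}\label{lem:mono}
If $\cD_t\mu\succeq\mu$ or $\cD_t\mu\preceq\mu$, then $\cD_t^r\mu$ converges to a fixed point $\mu'$ with $F_t(\mu')\ge F_t(\mu)$.
\end{lemma}

\begin{proof}
The iterates are monotone, so it suffices to prove $F_t(\cD_t\mu)\ge F_t(\mu)$. Let $\mathcal E(\xi,\xi')=\iint z\log z\,\xi(dm)\xi'(dm')$. Suppose that the signed measures $\xi,\xi'$ both give nonnegative integrals to all continuous convex functions. The second derivative of $m'\mapsto\int z\log z\,\xi(dm)$ in a direction $v$ is
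\[
\int\frac{(m^\top\psi v)^2}{m^\top\psi m'}\,\xi(dm).
\]
This is nonnegative because the integrand is convex in $m$. Therefore $\mathcal E(\xi,\xi')\ge0$.

Now let $\xi=\cD_t\mu-\mu$ and $\mu_s=\mu+s\xi$ for $s\in[0,1]$. The first two terms of $F_t(\mu_s)$ add up to
\[
\sum_{N\ge0}\frac1{N!}\int\Big[(1-t)W\log W+t\sum_kw_k\log w_k\Big]d\mu_s^{\otimes N}.
\]
Differentiate term by term. An additional message $m$ multiplies $w_k$ by $e_k^\top\psi m$ and multiplies $W$ by $\bp(m_1,\dots,m_N)^\top\psi m$. Since $\xi$ annihilates affine functions, the derivative is $\mathcal E(\cD_t\mu_s,\xi)$. Thus
\[
\tfrac{d}{ds}F_t(\mu_s)=\mathcal E(\cD_t\mu_s-\mu_s,\xi).
\]
In the increasing case $\cD_t\mu_s\succeq\cD_t\mu\succeq\mu_s$, so this is nonnegative. In the decreasing case both arguments change sign.
\end{proof}

Call a fixed point $\mu$ of $\cD_\eps$ \emph{attracting} if $\cD_\eps^r\nu\to\mu$ for every $\nu\preceq\mu$ in some neighborhood of $\mu$.

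\begin{lemma}\label{lem:attr}
If $t<\eps$ and $\cD_t\nu_0=\nu_0$, then $\mu=\lim_r\cD_\eps^r\nu_0$ is attracting.
\end{lemma}

\begin{proof}
With $\alpha=(\eps-t)/(1-t)$ we have $\mu\succeq\cD_\eps\nu_0=\alpha\iota+(1-\alpha)\nu_0$. To test the convex order it is enough to use continuous convex $\varphi$ that vanish at the vertices of $\Delta$ and have minimum $-1$. Each $m$ is a convex combination that gives weight $\min_km(k)$ to a minimizer of $\varphi$. Hence $\varphi(m)\le-\min_km(k)$. The law $\Gamma\nu_0$ lives on the interior of $\Delta$, so $c_0=\int\min_km(k)\,d\nu_0>0$, and
\[
\textstyle\int\varphi\,d\mu\ge\int\varphi\,d\nu_0+\alpha c_0 .
\]
The test functions are uniformly bounded, and they are equicontinuous at interior points. Also $\cD_\eps\nu-\mu=(1-\eps)(\Gamma\nu-\Gamma\mu)$, and $\Gamma\mu$ lives on the interior. It follows that $\sup_\varphi|\int\varphi\,d(\cD_\eps\nu-\mu)|\to0$ as $\nu\to\mu$. So $\cD_\eps\nu\succeq\nu_0$ for all $\nu$ near $\mu$. If in addition $\nu\preceq\mu$, then $\cD_\eps^r\nu_0\preceq\cD_\eps^{r+1}\nu\preceq\mu$, which proves the claim.
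\end{proof}

\subsection{Encoding Messages by Finitely Many Marks}

In the $\mu$-process, $m_o$ is the posterior of $X_o$ given the observed tree and the messages down to any fixed depth, and hence given all of them. Suppose that the messages of generation $r$ are degraded independently to a channel $\nu\preceq\mu$ and that the recursion is run upward from them. The resulting root message $\tilde m$ has law $\cD_\eps^r\nu$ and is a conditional expectation of $m_o$. Therefore
\begin{equation}\label{eq:degrade}
\e\|m_o-\tilde m\|_2^2=\int\|m\|_2^2\,d(\mu-\cD_\eps^r\nu).
\end{equation}

A \emph{mark} is a measurable, countably valued function $Y$ of the observed tree with its messages, which equals $X_o$ if $o$ is a seed and lies outside $[K]$ otherwise. For values $y$ of positive probability, put $\lambda(y)=\p(Y=y)$ and $m_y=\p(X_o=\cdot\mid Y=y)$. Let $\mu_Y\in\cP$ be the law of $m_Y$. Let $\bY$ be the multiset of the marks of the subtrees rooted at the children of $o$.

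Part i of the next lemma is endogeny in the sense of \citet{Aldous05}. Part ii provides marks that obey a nearly deterministic recursion.

\begin{lemma}\label{lem:marks}
Let $\mu$ be attracting.
\begin{itemize}
\item[i.] The message $m_o$ is almost surely a function of $\bT$.
\item[ii.] There are finitely valued marks $Y$ with $\mu_Y$ arbitrarily close to $\mu$ and with $H(Y\mid\bY,\,o\notin S)$ arbitrarily small.
\item[iii.] Let $\mu^+\succeq\mu$ be a fixed point of $\cD_\eps$, and build the $\mu^+$-process on $\bT$. Then the $\mu$-messages are almost surely functions of $T$ and the $\mu^+$-messages.
\end{itemize}
\end{lemma}

\begin{proof}
i. Choose $J$ so large that $\nu=(1-1/J)\mu+\delta_\pi/J$ is attracted to $\mu$. Given $\bT_r$, draw two independent families of messages for generation $r$, and color that generation independently and uniformly from $[J]$. For $0\le j\le J$, let $m^{(j)}$ be the root message computed from the second family on the colors up to $j$ and from the first family elsewhere. Replacing the messages of color $j$ by $\pi$ turns $m^{(j-1)}$ and $m^{(j)}$ into the same degraded message. By \eqref{eq:degrade}, $m^{(j)}-m^{(j-1)}\to0$ in $L^2$ as $r\to\infty$. So $m^{(J)}-m^{(0)}\to0$. These two are conditionally independent copies of $m_o$ given $\bT_r$, and hence $\e[m_o\mid\bT_r]\to m_o$.

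ii. Partition $\Delta$ into finitely many cells, and let $\tau_v$ be the cell containing $m_v$. If the cells are small, the channel $X_v\mapsto\tau_v$ is attracted to $\mu$. Fix such a partition. Let $Y^r$ be the mark that records the observed tree to depth $r$ together with all its $\tau_v$.

By \eqref{eq:degrade}, $m_o$ is within $o(1)$ in $L^2$ of a function of $Y^r$ that does not involve $\tau_o$. This has two consequences. First, $m_{Y^r}=\e[m_o\mid Y^r]\to m_o$, so $\mu_{Y^r}\to\mu$. Second, on $\{o\notin S\}$ the increasing $\sigma$-fields generated by $\bY^r$ determine $m_o$, and hence $\tau_o$, in the limit. The pair $(\tau_o,\bY^r)$ determines $Y^r$, and $\tau_o$ ranges over a fixed finite set. Therefore
\[
H(Y^r\mid\bY^r,\,o\notin S)=H(\tau_o\mid\bY^r,\,o\notin S)\to0 .
\]

Now fix a large $r$. The tree recorded by $Y^r$ has finite expected size, and the number of possible values grows at most exponentially with the size. Thus $H(Y^r)<\infty$. Form $Y$ by merging all but finitely many nonseed values of $Y^r$ into one symbol. Then $H(Y^r\mid Y)$ and the distance from $\mu_Y$ to $\mu_{Y^r}$ can be made as small as we wish. The expected number of children with a given mark is at most $\max\psi$ times the probability of that mark. Coding the children one at a time gives
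\[
H(Y\mid\bY,\,o\notin S)\le H(Y^r\mid\bY^r,\,o\notin S)+(\max\psi)\,H(Y^r\mid Y).
\]

iii. Degrade the $\mu^+$-messages of generation $r$ to $\mu$, and compute the root message $\hat m^r$. The pair $(\hat m^r,\bT_r)$ has the law of $(m_o,\bT_r)$. By part i, both $\hat m^r$ and $m_o$ are within $o(1)$ of $\e[m_o\mid\bT_r]$ in $L^2$. So $\hat m^r\to m_o$, and this remains true after averaging over the randomness used in degrading. The same argument applies at every vertex.
\end{proof}

Fix a finitely valued mark $Y$ for an attracting $\mu$, and let $\cY$ be its support. By part i, $Y$ is a function of $\bT$. For a child $v$ of the root, let $\bT^v$ be its subtree. The Mecke formula for Poisson processes gives, for $g\ge0$ and an independent copy $\bT'$ with root $o'$,
\begin{equation}\label{eq:mecke}
\e\sum_{v\text{ child of }o}g(\bT^v,\bT\setminus\bT^v)=\e\big[\one\{o'\notin S\}\,\psi(X_o,X_{o'})\,g(\bT,\bT')\big].
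\end{equation}
The star of the root consists of the ports $(Y(\bT^v),Y(\bT\setminus\bT^v))$. Let $\rho$ be its law restricted to $\{o\notin S\}$, so that $\rho$ has mass $1-\eps$. Define $\beta(s)=\bp(m_y:(y,y')\in s)$. By \eqref{eq:mecke}, for $y'\notin[K]$ the $\rho$-integral of the number of ports equal to $(y,y')$ is
\[
\ell(y,y'):=\lambda(y)\lambda(y')\,m_y^\top\psi m_{y'} .
\]

The function $Y(\bT)$ is a limit in probability of functions of finitely many generations. Apply these functions to the branch of the labelled graph behind each directed edge, with a depth that grows slowly with $n$. We call the result the \emph{planted marking} $y^*$. It is a permutation equivariant function of $(G,X)$. The labelled graph, stopped at seeds, converges locally in probability to $\bT$, so this convergence holds jointly with the marks. In particular,
\begin{equation}\label{eq:planted}
\|\rho_{y^*}-\rho\|_1\to0\quad\text{in probability}.
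\end{equation}

\subsection{Counting Valid Markings}

Let
\begin{equation}\label{eq:Z}
Z(G)=\sum_\sigma\prod_i\pi_{\sigma_i}\prod_{ij\in E}\psi(\sigma_i,\sigma_j)\exp\Big(-\frac1n\sum_{i<j}\psi(\sigma_i,\sigma_j)\Big),
\end{equation}
where $\sigma\in[K]^n$ must agree with the seed labels. The probability of observing $G$ is
\begin{equation}\label{eq:PG}
\p(G)=\eps^{|S|}(1-\eps)^{|U|}n^{-|E|}Z(G)\,e^{O(1+|E|/n)}.
\end{equation}
The Gibbs measure defined by \eqref{eq:Z} agrees with the posterior up to a factor $e^{O(1+|E|/n)}$. Put $f_n(\eps)=\frac1n\e\log Z(G)$. Changing one edge changes $\log Z$ by $O(1)$, and changing the seed constraint at $i$ changes it by $O(1+\deg i)$. The Efron--Stein inequality therefore gives $\operatorname{Var}\log Z=O(n)$.

Let $\cG_n$ be the set of observations that satisfy $\sum_i(\deg i)^2\le C_0n$ and for which the following are within $n^{2/3}$ of their means: $\log Z$, the number of seeds with each label, and the number of edges between seeds with each pair of labels. For a large constant $C_0$, we have $G\in\cG_n$ w.h.p. On $\cG_n$,
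\begin{equation}\label{eq:deg}
\text{any set of at most $xn$ vertices has total degree at most }\sqrt{C_0x}\,n .
\end{equation}

The \emph{profile} $\bs$ of a marked observation $(G,y)$ consists of $S$, the seed labels, and the stars of all $n$ vertices. A \emph{pairing} of $\bs$ matches each port $(y,y')$ with a port $(y',y)$, and so produces a marked multigraph. Let $N(\bs)$ be the number of pairings and $\p_\bs$ the uniform law on them. Let $s!$ be the product of the factorials of the multiplicities in a star $s$, and put
\[
\Omega(\bs)=\eps^{|S|}(1-\eps)^{|U|}\,n^{-|E|}\,N(\bs)\Big/\prod_is_i!\,.
\]
Let $\mathfrak S_\eta$ be the set of profiles of pairs $(G,y)$ with $G\in\cG_n$ and $\|\rho_y-\rho\|_1\le\eta$. Each marked simple graph arises from exactly $\prod_is_i!$ pairings. By \eqref{eq:PG}, for any set $\mathcal A$ of marked multigraphs,
\begin{equation}\label{eq:first}
\e\big[\one_{\cG_n}\#\{y:\|\rho_y-\rho\|_1\le\eta,\ (G,y)\in\mathcal A\}\big]\le e^{nf_n(\eps)+o(n)}\sum_{\bs\in\mathfrak S_\eta}\Omega(\bs)\,\p_\bs(\mathcal A).
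\end{equation}

The next count is of the star--edge type studied by \citet{Bowen10}, \citet{Bordenave15} and \citet{Backhausz18}. The point is that a nearly deterministic recursion contributes almost no entropy.

\begin{lemma}\label{lem:count}
Let $\mu$ be attracting and $\gamma>0$. There is a finitely valued mark $Y$, with $\mu_Y$ within $\gamma$ of $\mu$, such that for all small $\eta>0$ and all large $n$,
\[
\sum_{\bs\in\mathfrak S_\eta}\Omega(\bs)\le e^{n(\gamma-F_\eps(\mu))}.
\]
Consequently $\liminf_nf_n(\eps)\ge F_\eps(\mu)$.
\end{lemma}

\begin{proof}
Let $\gamma'>0$. By Lemma~\ref{lem:marks}, choose $Y$ with $\mu_Y$ within $\gamma'$ of $\mu$, and a probability kernel $\kappa$ into $\cY\setminus[K]$ with $\e[-\log\kappa(Y\mid\bY)\mid o\notin S]\le\gamma'$. By mixing in a small multiple of the uniform law, we can take $\kappa$ to be bounded below.

Define a reference law $R$ for the data of one vertex as follows. Draw $X\sim\pi$, a seed status, and a Poisson process of incoming marks $y_a$ with intensity $\lambda(y)(\psi m_y)_X$. At a seed, record $X$ and let every outgoing mark be $X$. At a nonseed, draw the outgoing marks $y_a'$ independently from $\kappa(\cdot\mid y_{-a})$, where $y_{-a}$ is the multiset of the other incoming marks. Evaluating $W$ and $w_k$ at $(m_{y_a})$, we have
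\[
R(\text{nonseed},s)=\frac{(1-\eps)W}{s!}\prod_a\lambda(y_a)\kappa(y_a'\mid y_{-a}),\qquad
R(\text{seed }k,s)=\frac{\eps\,w_k}{s!}\prod_a\lambda(y_a).
\]
Let $n\hat\ell(y,y')$ be the number of ports of $\bs$ equal to $(y,y')$. Then
\[
N(\bs)=\prod_{y<y'}(n\hat\ell(y,y'))!\ \prod_y(n\hat\ell(y,y)-1)!!
\]
for any fixed order on $\cY$. Stirling's formula gives
\begin{align*}
\frac1n\log\frac{\Omega(\bs)}{R^{\otimes n}(\bs)}
={}&-\frac1n\sum_{i\in U}\log W(s_i)-\frac1n\sum_{i\in S}\log w_{X_i}(s_i)\\
&+\sum_{y,y'}\Big[\frac12(\hat\ell\log\hat\ell-\hat\ell)-\hat\ell\log\lambda(y)\Big]\\
&-\frac1n\sum_{i\in U}\sum_a\log\kappa(y'_{i,a}\mid y_{i,-a})+o(1).
\end{align*}

Let $n\to\infty$ and then $\eta\to0$. All the following limits are uniform over $\mathfrak S_\eta$. By Cauchy--Schwarz, if $|u(s)|=O(1+|s|)$ then $\int u\,d\rho_y\to\int u\,d\rho$. Hence $\hat\ell(y,y')\to\ell(y,y')$ when $y'\notin[K]$. The same holds when $y\notin[K]$ by symmetry, and when $y,y'\in[K]$ by the definition of $\cG_n$.

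The sum over seeds is linear in the seed counts and in $\hat\ell$. So the first line tends to $-(1-\eps)\e\log W-\eps\,\e\log w_X$, computed for $\mu_Y$. This equals $-\e\log W+\eps h(\Gamma\mu_Y)$. The second line tends to $\frac12\iint(z\log z-z)\,d\mu_Y\,d\mu_Y$. Together the two lines tend to $-F_\eps(\mu_Y)$. By \eqref{eq:mecke}, the limit of the third line is at most $\gamma'\max\psi$. Since $\sum_\bs R^{\otimes n}(\bs)\le1$, the bound follows on taking $\gamma'$ small.

Finally, let $\mathcal A$ be the set of all marked multigraphs. By \eqref{eq:planted}, the left side of \eqref{eq:first} is at least $1-o(1)$. So $\liminf_nf_n(\eps)\ge F_\eps(\mu)-\gamma$ for every $\gamma>0$.
\end{proof}

\subsection{The Free Energy}

For \eqref{eq:first} to be useful, the two exponents must cancel. This requires the formula predicted by \citet{Decelle11}. It was proved under a convexity hypothesis by \citet{CKPZ18}, and \citet{Dominguez24} represent the limit for two blocks by a fixed point, assuming that the limit exists. We need it for arbitrary $\psi$, so we include a proof. The upper bound is the cavity argument of \citet{ASS03}, used as in those two papers.

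\begin{proposition}\label{prop:free}
We have $f_n\to f$ on $(0,1)$, and $f$ is convex. Let $\eps$ be regular, and let $\mu$ be a fixed point of $\cD_\eps$ with $F_\eps(\mu)=f(\eps)$. Then $h(\Gamma\mu)=-f'(\eps)$, and $\mu$ is a limit of attracting fixed points $\mu'\preceq\mu$.
\end{proposition}

\begin{proof}
Couple all seed rates monotonically, and write $G_t$ and $S_t$ for the observation and the seed set at rate $t$. The function $g_n(t)=H(X_1\mid G_t,\,1\notin S_t)$ is nonincreasing and at most $\log K$. Moreover $-\frac{d}{dt}H(X\mid G_t)=ng_n(t)$. By \eqref{eq:PG}, $H(X\mid G_t)-nf_n(t)$ is independent of $t$ up to $O(1)$. Hence
\begin{equation}\label{eq:area}
f_n(t)-f_n(t')=\int_t^{t'}g_n(s)\,ds+o(1).
\end{equation}

\emph{Upper bound.} Consider the model on $n$ vertices in which the pair $ij$ carries $\mathrm{Poisson}(a\psi(X_i,X_j))$ edges. Its posterior is exactly the Gibbs measure of \eqref{eq:Z} with $1/n$ replaced by $a$. Let $\Phi_n(a,t)$ be its expected log partition function. For $a=1/n$ it can be coupled with our model so that $O(1)$ edges differ in expectation. Thus $\Phi_n(1/n,t)=nf_n(t)+O(1)$.

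Take $a=1/(n+1)$, and let $\langle\cdot\rangle$ be the posterior in the model $(n,a,t)$. Adding a vertex, and separately adding edges, shows that $I_n(t):=\Phi_{n+1}(a,t)-\Phi_n(1/n,t)$ equals
\begin{multline}\label{eq:ass}
\e\log\sum_k\pi_k\chi(k)\Big\langle e^{-a\sum_j\psi(k,\sigma_j)}\prod_{j\sim n+1}\psi(k,\sigma_j)\Big\rangle\\
-\e\log\Big\langle e^{-\frac an\sum_{i<j}\psi(\sigma_i,\sigma_j)}\prod_{ij\in E'}\psi(\sigma_i,\sigma_j)\Big\rangle .
\end{multline}
Here $\chi$ is the seed constraint of the new vertex, and $E'$ contains $\mathrm{Poisson}(\frac an\psi(X_i,X_j))$ new copies of each pair $ij$. The $I_n(t)$ are uniformly bounded, and their Ces\`aro means are $f_n(t)+o(1)$.

Differentiating $H(X_1,\dots,X_r\mid G_t)$ in $t$ gives the pinning inequality \citep{Montanari08}
\[
\int_0^1I(X_1,\dots,X_r;X_{r+1}\mid G_t)\,dt\le\frac{r\log K}{n-r}.
\]
Fix $\delta\in(0,\eps/2)$ and average over $t\in[\eps-2\delta,\eps-\delta]$. Using \eqref{eq:area}, we find a subsequence and rates $t_n\to t$ in this interval along which these mutual informations tend to zero for every $r$, and
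\[
\lim I_n(t_n)\ge\limsup_nf_n(\eps)-2\delta\log K .
\]
Along a further subsequence, the empirical law of the posterior marginals converges in distribution to a random $\nu\in\cP$. Any fixed number of pairs (label, marginal) then converge to conditionally independent samples from the channel $\nu$.

Under $\e\langle\cdot\rangle$ the vector $\sigma$ has the prior law. So the exponential factors in \eqref{eq:ass} converge to $e^{-d_k}$ and $e^{-\pi^\top\psi\pi/2}$. The products involve a Poisson number of vertices, sampled with weights that depend boundedly on their labels, so their averages factorize in the limit. The logarithms are $O(1+\text{number of new edges})$, and hence uniformly integrable. The first term of \eqref{eq:ass} thus converges to the mean of the first two terms of $F_t(\nu)$. The second converges to the mean of the last term. Therefore $\lim I_n(t_n)=\e F_t(\nu)$.

Next add two vertices, keeping $a$ fixed, and let $p_i'$ be the new marginals. By the same factorization, the marginals of vertices $1$ and $2$ change by $o(1)$ in probability. So given $\nu$, the vectors $p_1',p_2',p_{n+1}',p_{n+2}'$ are asymptotically independent with laws $\nu,\nu,\cD_t\nu,\cD_t\nu$. For continuous $\varphi$, exchangeability gives
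\[
0=\e\big[(\varphi(p_1')-\varphi(p_{n+1}'))(\varphi(p_2')-\varphi(p_{n+2}'))\big]\to\e\Big(\int\varphi\,d(\nu-\cD_t\nu)\Big)^2 .
\]
So $\nu$ is almost surely a fixed point of $\cD_t$. Choose a realization at which $F_t$ is at least its mean. Lemmas~\ref{lem:mono} and~\ref{lem:attr} turn it into an attracting fixed point of $\cD_\eps$ with $F_\eps\ge\limsup_nf_n(\eps)-4\delta\log K$. Together with Lemma~\ref{lem:count}, this shows that $\bar f(\eps)=\lim_nf_n(\eps)$ exists and is the supremum of $F_\eps$ over attracting fixed points. By \eqref{eq:area}, $\bar f$ is Lipschitz.

\emph{Remaining claims.} Let $\mu$ be a fixed point at any seed rate, and let $t\in(0,1)$. Then $\cD_t\mu$ is comparable with $\mu$. Apply Lemma~\ref{lem:mono} at rate $t$, and then Lemmas~\ref{lem:mono} and~\ref{lem:attr} at rate $t+\delta$. This gives $F_t(\mu)\le\bar f(t+\delta)+\delta\log K$, and so $F_t(\mu)\le\bar f(t)$. Hence $\bar f=f$, and $f$ is a supremum of affine functions of $t$. If $F_\eps(\mu)=f(\eps)$ with $\eps$ regular, then the line $t\mapsto F_t(\mu)$ is tangent to $f$ at $\eps$. Its slope is $-h(\Gamma\mu)$.

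For such a fixed point $\mu$ and $t<\eps$, put $\nu_t=\lim_r\cD_t^r\mu$ and $\mu_t'=\lim_r\cD_\eps^r\nu_t$. Then $\mu_t'\preceq\mu$ is attracting, and $F_\eps(\mu_t')\ge f(\eps)-2(\eps-t)\log K$. Any limit point $\mu''$ as $t\uparrow\eps$ is a maximizing fixed point with $\mu''\preceq\mu$. Both $h(\mu'')$ and $h(\mu)$ equal $-(1-\eps)f'(\eps)$. Since entropy is strictly concave, $\mu''=\mu$.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Fix any maximizing fixed point $\mu$, and put $h_*=-f'(\eps)=h(\Gamma\mu)$. Since $g_n$ is monotone, \eqref{eq:area} and regularity imply
\begin{equation}\label{eq:gcont}
g_n(\eps)\to h_*,\qquad \lim_{t\to\eps}\limsup_n|g_n(t)-h_*|=0 .
\end{equation}
Let $\gamma>0$ be small. By Proposition~\ref{prop:free} and Lemma~\ref{lem:count}, there are an attracting $\mu'\preceq\mu$, a finitely valued mark $Y$ for $\mu'$, and $0<\eta\le\gamma$ such that $\mu_Y$ is within $\gamma$ of $\mu$ and, for large $n$,
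\begin{equation}\label{eq:cancel}
e^{nf_n(\eps)}\sum_{\bs\in\mathfrak S_\eta}\Omega(\bs)\le e^{\gamma n}.
\end{equation}
We use the $\cY$, $\rho$ and $\beta$ that belong to $Y$. Part i follows from \eqref{eq:planted}. Write $b_i(y)=\beta(s_i(y))$ and $b_i^*=b_i(y^*)$. The constants below do not depend on $\gamma$ or $Y$.

\emph{Step 1: the planted marking is close to the posterior.} By \eqref{eq:first}, \eqref{eq:cancel} and Markov's inequality, w.h.p.\ $G$ has at most $e^{2\gamma n}$ valid markings. W.h.p.\ $y^*$ is one of them, and in any case there are at most $|\cY|^{2|E|}$ markings. Hence
\[
H(y^*\mid G)\le2\gamma n+o(n).
\]
Let $p_i^+=\p(X_i=\cdot\mid G,y^*)$ and $g_n^+=H(X_1\mid G,y^*,\,1\in U)$. For $t>\eps$, the set $Q=S_t\setminus S$ is an independent thinning of $U$. Therefore
\[
n(t-\eps)g_n(t)\le H(X\mid G)-H(X\mid G_t)=H(X_Q\mid G,Q)\le H(y^*\mid G)+n(t-\eps)g_n^+ .
\]
Take $t=\eps+\sqrt\gamma$. By \eqref{eq:gcont}, $\liminf_ng_n^+\ge h_*-o_\gamma(1)$, where $o_\gamma(1)\to0$ as $\gamma\to0$. Now
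\begin{align*}
\e[\mathrm{KL}(p_1^+\|p_1)\mid1\in U]&=g_n(\eps)-g_n^+,\\
\e[\mathrm{KL}(p_1^+\|b_1^*)\mid1\in U]&=\e[-\log b_1^*(X_1)\mid1\in U]-g_n^+ .
\end{align*}
The last expectation tends to $h(\Gamma\mu_Y)=h_*+o_\gamma(1)$, by local convergence and the bound $-\log b_1^*(k)\le C(1+\deg 1)$. Pinsker's inequality gives
\begin{equation}\label{eq:step1}
\limsup_n\ \e\,\frac1n\sum_{i\in U}\|b_i^*-p_i\|_1=o_\gamma(1).
\end{equation}

\emph{Step 2: an exponential moment.} Fix $\theta\in(0,1)$. For $v\in\Delta^U$ let
\[
\Psi(v)=\log\Big\langle\exp\Big(-\theta\sum_{i\in U}v_i(\sigma_i)\Big)\Big\rangle ,
\]
where $\langle\cdot\rangle$ is the Gibbs measure of \eqref{eq:Z}. On $\cG_n$, using the exact posterior instead changes $\Psi$ by $O(1)$.

We bound $\Psi(b^*)$ by holding out some of the seeds. Take $t<\eps$, $\alpha=(\eps-t)/(1-t)$ and $q_i=\p(X_i=\cdot\mid G_t)$. Then $\e[\mathrm{KL}(p_1\|q_1)\mid1\in U]=g_n(t)-g_n(\eps)$, so by \eqref{eq:gcont},
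\begin{equation}\label{eq:qp}
\lim_{t\uparrow\eps}\limsup_n\ \e\,\frac1n\sum_{i\in U}\|q_i-p_i\|_1=0 .
\end{equation}
Put $J=\frac{1-\alpha}{\alpha}\sum_{i\in S\setminus S_t}q_i(X_i)$ and
\[
\xi=\sum_{i\in U}q_i(X_i)-J=\sum_{i\notin S_t}q_i(X_i)\Big(1-\frac{\one\{i\in S\}}\alpha\Big).
\]
Given $(G_t,X)$, the terms on the right are independent and centered, with range at most $1/\alpha$. Thus $\e\xi^2\le n/\alpha^2$, and Hoeffding's lemma gives $\e e^{-\theta\xi}\le e^{\theta^2n/(8\alpha^2)}$.

Now condition on $(G_t,G)$ instead. Then $J$ and $q$ are known, and $X$ follows its posterior given $G$. The first bound shows that $J=\sum_{i\in U}q_i\cdot p_i+o_\p(n)$. The second, with Markov's inequality, shows that $\Psi(q)\le-\theta J+\theta^2n/(8\alpha^2)+o_\p(n)$. Since $\Psi$ is $\theta$-Lipschitz in $\ell^1$,
\begin{equation}\label{eq:step2}
\Psi(b^*)\le-\theta\sum_{i\in U}\|p_i\|_2^2+\theta\sum_{i\in U}\big(\|b_i^*-p_i\|_1+2\|q_i-p_i\|_1\big)+\frac{\theta^2n}{8\alpha^2}+o_\p(n).
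\end{equation}

\emph{Step 3: all valid markings have nearly the same $\Psi$.} For $\bs\in\mathfrak S_\eta$, consider $\Psi((\beta(s_i))_{i\in U})$ as a function of the pairing, and let $\bar\Psi(\bs)$ be its mean under $\p_\bs$. Adding or deleting one edge changes it by at most $\log(\max\psi/\min\psi)$, and there are at most $Cn$ edges. Expose the pairs one at a time. The switching argument and Azuma's inequality \citep[proof of Theorem~2.19]{Wormald99} give
\[
\p_\bs\big(|\Psi-\bar\Psi(\bs)|>xn\big)\le2e^{-cx^2n}.
\]
Take $x=\sqrt{2\gamma/c}$ and apply \eqref{eq:first} and \eqref{eq:cancel}. W.h.p.\ every valid marking $y$ has $\Psi(b(y))$ within $C\sqrt\gamma\,n$ of the value of $\bar\Psi$ at its profile.

Next let $\bs,\bs'$ be the profiles of two valid markings of the same $G\in\cG_n$. Permuting $U$ does not change $\bar\Psi$, so we may assume that their stars agree at all but $\eta n$ nonseeds. By \eqref{eq:deg}, the exceptional vertices carry at most $C\sqrt\eta\,n$ ports. Edges between seeds do not affect $\Psi$. The number of edges from a nonseed to the seeds of each label is fixed by its star. So only the pairing inside $U$ has to be compared.

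Delete two ports of mutually reversed types and, unless they were paired together, join their former partners. This turns a uniform pairing into a uniform pairing of the remaining ports, and it changes at most three edges. At most $C\sqrt\eta\,n$ such deletions reduce the two port sets inside $U$ to a common one. The two pairings can therefore be coupled so that they differ in at most $C\sqrt\eta\,n$ edges. The readouts differ at no more than $\eta n$ vertices. Hence $|\bar\Psi(\bs)-\bar\Psi(\bs')|\le C\sqrt\eta\,n$. We conclude that w.h.p.
\begin{equation}\label{eq:step3}
\Psi(b(y))\le\Psi(b^*)+C\sqrt\gamma\,n\qquad\text{for every valid }y .
\end{equation}

\emph{Step 4: conclusion.} By Jensen's inequality, $\Psi(b(y))\ge-\theta\sum_{i\in U}b_i(y)\cdot p_i-O(1)$. If $y$ and $y^*$ are both valid, then also
\[
\sum_{i\in U}\|b_i(y)\|_2^2\le\sum_{i\in U}\|b_i^*\|_2^2+2\eta n\le\sum_{i\in U}\big(\|p_i\|_2^2+2\|b_i^*-p_i\|_1\big)+2\gamma n .
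\]
Expand the square and use \eqref{eq:step2} and \eqref{eq:step3}. W.h.p.,
\[
\max_{y\text{ valid}}\frac1n\sum_{i\in U}\|b_i(y)-p_i\|_2^2\le\frac4n\sum_{i\in U}\big(\|b_i^*-p_i\|_1+\|q_i-p_i\|_1\big)+\frac{\theta}{4\alpha^2}+\frac{C\sqrt\gamma}{\theta}+o_\p(1).
\]
The left side is bounded, so we may take expectations. Choose $t$ close to $\eps$, then $\theta$ small, and finally $\gamma$ small. By \eqref{eq:step1} and \eqref{eq:qp}, the limiting bound is as small as we wish. Cauchy--Schwarz converts it into the $\ell^1$ bound of part ii.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\mu$ be any maximizing fixed point. We prove existence and part ii for $\mu$, and then deduce uniqueness.

If $\mu'$ is attracting, its messages are functions of the labelled subtrees, by Lemma~\ref{lem:marks}.i. Approximating these functions locally, as for $y^*$, gives message systems with local law $\mu'$. Let $\mu'\to\mu$, as Proposition~\ref{prop:free} allows. The laws of the truncated processes converge, and a diagonal argument gives message systems with local law $\mu$.

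Now take any sequence of message systems with local law $\mu$. Given $\delta>0$, take $\mu'\preceq\mu$, $Y$, $\rho$, $\beta$ and $\eta$ from the preceding proof. By Lemma~\ref{lem:marks}.iii, $Y$ is a function of $T$ and of the $\mu$-messages at nonroot vertices. On $\{o\notin S\}$, the readout of the star of the root is thus the conditional expectation, given $\bY$, of the $\mu$-message $m_o$. Its mean square distance from $m_o$ is $\int\|m\|_2^2\,d(\Gamma\mu-\Gamma\mu_Y)$. We take $\gamma$ small enough that this is at most $\delta^2$.

Sets with null boundary are dense in the measure algebra. So there is an almost surely continuous $\cY$-valued function $\tilde Y$, depending on finitely many generations of $T$ and its nonroot $\mu$-messages and obeying the seed convention, with $\p(\tilde Y\ne Y)$ as small as we wish. By \eqref{eq:mecke}, replacing $Y$ by $\tilde Y$ changes the star of the root with probability at most $2(\max\psi)\,\p(\tilde Y\ne Y)$.

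Apply $\tilde Y$ to the branch behind each directed edge of $G$, using the given messages. This defines a marking $y$. For some $r$, its star at $i$ is an almost surely continuous function of $T_r(i)$. By the definition of local law, w.h.p.\ $y$ is valid and $\frac1n\sum_{i\in U}\|\beta(s_i(y))-b_i\|_1\le C\delta$. Theorem~\ref{thm:cert} now gives $\limsup_n\e\frac1n\sum_{i\in U}\|b_i-p_i\|_1\le C\delta$. Since $\delta$ is arbitrary, part ii holds for $\mu$.

It follows that the empirical law of $(p_i)_{i\in U}$ converges to $\Gamma\mu$. So all maximizing fixed points have the same $\Gamma\mu$, and $\mu=\eps\iota+(1-\eps)\Gamma\mu$ is unique.
\end{proof}

\subsection{Construction of the Template}

A matching objective sees one edge at a time, whereas validity concerns whole stars. We bridge this gap with color refinement \citep{WL68}. The objective first forces each vertex to declare its own color. The colors then serve as names by which a vertex can tell its neighbors apart.

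\begin{proof}[Proof of Theorem~\ref{thm:match}]
Take $Y,\cY,\rho,\beta$ and the notion of validity from the proof of Theorem~\ref{thm:cert}, with $\delta/2$ in place of $\delta$. Let $\eta>0$ now denote a new small number, to be fixed at the end. We work on $\cG_n$.

\emph{Colors.} Fix integers $L$ and $D$. At every level, the color of a seed is its label. All nonseeds share one further color at level $0$. For $i\in U$ define
\[
N_i^r(c)=\#\{j\sim i:c_j^r=c\},\qquad x_i^r=\min(N_i^r,D),\qquad c_i^{r+1}=(c_i^r,x_i^r),
\]
where the minimum is taken coordinatewise. There are finitely many colors at each level. Call $i\in U$ \emph{clean} if $\deg i\le D$ and, under $y^*$, it has equal ports toward any two neighbors with the same color at level $L$. We claim that $L$ and $D$ can be chosen so that w.h.p.\ at most $\eta n$ nonseeds are not clean.

By local convergence, it is enough to show the following on $\bT$ with $D=\infty$: almost surely, the root has equal ports toward any two children whose colors agree at all levels. One then chooses $L$ first and $D$ second.

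The colors at level $r$ of a vertex $v$ and of its parent determine the observed subtree of $v$ to depth $r$. This follows by induction on $r$, because removing one copy of the color of the parent from $N_v^{r-1}$ leaves the colors of the children of $v$. So two children as above have isomorphic observed subtrees.

These subtrees are almost surely finite. Indeed, they are independent given the labels of their roots. Given the past, a generation that contains a nonseed is followed by a Poisson number of vertices with mean at least $\min_kd_k$. This number takes any prescribed value with probability at most $1-c$. A given infinite sequence of positive generation sizes therefore has probability zero.

On a finite subtree, the messages are determined by the observed subtree. Exchanging the two subtrees thus preserves the observed tree with its messages. Since $Y$ is a function of these data, the two ports agree. This proves the claim.

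\emph{Types.} A type $a$ consists of a declared nonseed color $\hat c_a^{L+1}$ and a map $P_a$ from the colors at level $L$ to $\cY\times(\cY\setminus[K])$. The declared color determines $\hat c_a^r$ and $\hat x_a^r$ for $r\le L$. The \emph{declared star} $s(a)$ contains $\hat x_a^L(c)$ copies of $P_a(c)$ for each color $c$. The readout of $a$ is $\beta(s(a))$. For $k\in[K]$ set $\hat c_k^r=k$ and $\hat x_k^r=0$.

The \emph{planted type} of $i\in U$ declares the true color of $i$. It sends $c$ to the least port of $i$ under $y^*$, in a fixed order, toward a neighbor of color $c$, or to a default value if there is no such neighbor. By local convergence, the empirical law of the planted types on $U$ converges in probability. Let $\omega$ be its limit. At a clean vertex, the declared star of the planted type is $s_i(y^*)$.

\emph{Weights.} Call two types $a,a'$ \emph{incompatible} if $P_a(\hat c_{a'}^L)$ is not the reverse of $P_{a'}(\hat c_a^L)$. Call a type $a$ and a seed label $k$ incompatible if the first coordinate of $P_a(k)$ is not $k$. Two seed labels are always compatible. Define
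\[
\Theta_{a,a'}=\sum_{r=0}^L\theta_r\big(\hat x_a^r(\hat c_{a'}^r)+\hat x_{a'}^r(\hat c_a^r)\big)-\one\{a,a'\text{ incompatible}\},
\]
with positive constants $\theta_r$ chosen below.

Consider any assignment $\phi$ of types to $U$. Let $\hat N_i^r$ count the neighbors of $i$ by their declared colors at level $r$. Let $nu_r$ be the number of nonseeds whose declared color at level $r$ is wrong, so that $u_0=0$. Let $nu_*$ be the number of incompatible edges. Put
\[
R_r(\phi)=\frac1n\sum_{i\in U}\Big[\hat x_i^r\cdot\hat N_i^r-\tfrac12\|\hat x_i^r\|_2^2-x_i^r\cdot N_i^r+\tfrac12\|x_i^r\|_2^2\Big],\qquad
\tilde M(\phi)=\sum_{r=0}^L\theta_rR_r(\phi)-u_* .
\]
The sum $\sum_i\|\hat x_i^r\|_2^2$ is the same for all feasible $\phi$. So $\tilde M-M/n$ is constant on feasible assignments.

Among vectors with entries in $\{0,\dots,D\}$, the function $x\mapsto x\cdot N_i^r-\frac12\|x\|_2^2$ is maximized at $x_i^r$, and every other vector loses at least $1/2$. Replacing $N_i^r$ by $\hat N_i^r$ gains at most $D$ for each wrongly colored neighbor. By \eqref{eq:deg},
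\[
R_r(\phi)\le-\tfrac12(u_{r+1}-u_r)+D\sqrt{C_0u_r}.
\]
Take $\theta_L=2$. Given $\theta_r$, take $\theta_{r-1}$ so large that
\[
\theta_r\big(u/2+D\sqrt{C_0u}\big)-\theta_{r-1}u/2\le\eta/L\qquad\text{for all }u\in[0,1].
\]
Summing over $r$ gives
\begin{equation}\label{eq:upper}
\tilde M(\phi)\le\eta-u_{L+1}-u_* .
\end{equation}

\emph{Near-optimal assignments.} The planted types have $R_r=0$ for every $r$. Each of their incompatible edges meets a vertex that is not clean, so $\tilde M\ge-\sqrt{C_0\eta}$ for them w.h.p. Changing $o_\p(n)$ types makes this assignment feasible, at a cost of $o_\p(1)$ by \eqref{eq:deg}. By \eqref{eq:upper}, w.h.p.\ every feasible $\phi$ with $M(\phi)\ge M^*-\eta n$ satisfies
\[
u_{L+1}+u_*\le C\sqrt\eta ,
\]
where $C$ does not depend on $L$ or $D$.

For such a $\phi$, define a marking by letting $y_{i\to j}$ be the second coordinate of $P_{\phi(i)}(\hat c_{\phi(j)}^L)$ for $i\in U$. Suppose that $\deg i\le D$, that $i$ and its neighbors declare their true colors, and that all edges at $i$ are compatible. Then $s_i(y)=s(\phi(i))$. By \eqref{eq:deg}, this holds for all but $C\eta^{1/4}n$ nonseeds.

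The number of vertices that declare each star is the same for all feasible assignments. Comparing with the planted types and using \eqref{eq:planted}, we obtain $\|\rho_y-\rho\|_1\le C\eta^{1/4}$. For small $\eta$ the marking $y$ is therefore valid. Theorem~\ref{thm:cert} bounds the limit superior in Theorem~\ref{thm:match} by $\delta/2+C\eta^{1/4}$, which is at most $\delta$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consis}]
We can write $\AP(\cL)=\sum_ja_j(\fu_1)\one\{\cL^{-1}(j)\in U_1\}$, where $a_j(u)=\frac1u\sum_{j\le i\le u}\frac1i$. The vector $a(u)$ is the law of a uniform element of $[I]$, where $I$ is uniform on $[u]$. Hence
\[
\|a(u)-a(u')\|_1\le\frac{2|u-u'|}{\max(u,u')},\qquad\|a(u)\|_2^2=\frac1{u^2}\sum_{i,i'\le u}\frac1{\max(i,i')}\le\frac2u .
\]
Let $\bar u=\lceil(1-\eps)\pi_1n\rceil$. Since $\fu_1/\bar u\to1$ in probability, uniformly over schemes,
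\[
\e\AP(\cL)=\e\sum_{j\le\fu}a_j(\bar u)\,p_{\cL^{-1}(j)}(1)+o(1).
\]
The weights are nonincreasing in $j$, so $\Lcan$ maximizes the sum. With $b_i=\beta(\phi(i))$, the scheme $\Lgm$ maximizes the same sum with $b$ in place of $p$. By Cauchy--Schwarz, its shortfall is at most
\[
2\|a(\bar u)\|_2\Big(\sum_{i\in U}(b_i(1)-p_i(1))^2\Big)^{1/2}\le C\Big(\frac1n\sum_{i\in U}\|b_i-p_i\|_1\Big)^{1/2}.
\]
Theorem~\ref{thm:match} and Jensen's inequality give the first claim. The second follows by a diagonal choice of $\delta_n$.
\end{proof}

\end{document}
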